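\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\def\E{\mathbf{E}}
\def\I{\mathrm{I}}
\def\J{\mathrm{J}}
\def\gap{\mathrm{gap}}
\def\BSC{\mathrm{BSC}}
\def\BEC{\mathrm{BEC}}

\begin{document}
\title{Entropy Slopes and the Supermartingales of Channel Polarization on Finite Abelian Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Goela and Raginsky showed that a functional of the Blackwell measure decreases on average under Ar{\i}kan's transform of any two symmetric binary-input channels if and only if a two-variable inequality holds. We give an explicit criterion for larger alphabets and kernels. Each distribution on a finite abelian group is assigned a measure on $[0,1]$, its slope measure, through which every continuous $\varphi$ defines a channel functional $\J_\varphi$. On symmetric binary-input channels, these are all the continuous functionals of Goela and Raginsky. If $\varphi$ is concave, then $\J_\varphi$ generates a supermartingale for every finite abelian group, additive kernel, channel and input distribution. Conversely, concavity is necessary on each fixed group of composite order, for each fixed integer kernel that is mixing modulo a prime divisor of that order. For Ar{\i}kan's kernel on any finite abelian group, the only continuous translation-invariant functions of the posterior that generate martingales are the affine functions of entropy. On the binary alphabet, concavity is not necessary. There we give the exact criterion for linear kernels, asymmetric channels included, and show that the two-variable inequality is strictly stronger than the supermartingale property. We also determine all binary bijective kernels for which the squared maximal correlation is a supermartingale.
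\end{abstract}

\section{Introduction}

\IEEEPARstart{P}{olar} codes~\cite{arikan} apply an invertible map, the kernel, to independent copies of a channel $W$, and then repeat this operation. Following a random branch of the recursion gives a sequence of channels $W_n$. The original analysis rests on two facts: the symmetric capacity $I(W_n)$ is a martingale, and the Bhattacharyya parameter $Z(W_n)$ is a supermartingale.

Goela and Raginsky~\cite{GR} asked which other functionals behave in this way. For a binary-input channel (BIC) they considered $\I_f(W)=\E f(S)$, where $S$ is the posterior probability of the input $0$. Their main result~\cite[Theorem~6]{GR} concerns Ar{\i}kan's $2\times2$ kernel. The sum of $\I_f$ is nonincreasing on all pairs of symmetric BICs if and only if it is nonincreasing on all pairs of binary symmetric channels (BSCs). This leaves a two-variable inequality to be verified for each $f$. They verified it for the squared maximal correlation $\rho_{\max}^2$~\cite[Theorem~7]{GR}.

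The aim of this paper is a criterion that is explicit and is not tied to one kernel or one alphabet. We write a symmetric $f$ as a function $\varphi$ of the binary entropy, and extend $\I_f$ to a functional $\J_\varphi$ on every finite abelian group. On groups of composite order, and for mixing integer kernels, the supermartingale property of $\J_\varphi$ turns out to be equivalent to the concavity of $\varphi$.

\subsection{Overview of contributions}

\begin{itemize}
\item Sec.~\ref{sec:slope} defines the slope measure and the functionals $\J_\varphi$, and proves a chain inequality for them. Sec.~\ref{sec:kernels} describes the kernels.

\item Sec.~\ref{sec:main} contains the main result, Theorem~\ref{thm:main}. Concavity of $\varphi$ is sufficient for all finite abelian groups and all additive kernels. The channels may be distinct and asymmetric, with arbitrary input distributions. Concavity is also necessary for every group of composite order and every integer kernel that is mixing modulo a prime divisor of the order. One such case is Ar{\i}kan's kernel on four letters. Theorem~\ref{thm:mart} classifies the martingales of Ar{\i}kan's kernel among all continuous translation-invariant functions of the posterior.

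\item Sec.~\ref{sec:binary} returns to BICs. Theorem~\ref{thm:binary} extends the reduction in~\cite{GR} to asymmetric channels and larger linear kernels, and gives the exact condition for the process. Example~\ref{ex:sep} is a supermartingale that fails the two-variable test. Theorem~\ref{thm:kernels} identifies the bijective kernels, linear or not, for which $\rho^2_{\max}$ and $Z$ are supermartingales. Table~\ref{tab} gives exact parameter ranges for five families of functionals under every mixing binary linear kernel.
\end{itemize}

\subsection{Relation to prior work}

For Ar{\i}kan's binary kernel, monotonicity is known for several individual quantities, including $Z$~\cite{arikan}, Gallager's function~\cite{AT}, the varentropy~\cite{varentropy} and $\rho^2_{\max}$~\cite{GR}. Korada, \c{S}a\c{s}o\u{g}lu and Urbanke note that the corresponding property of $Z$ is difficult to prove for general matrices~\cite[Remark~7]{KSU}. Comparisons with erasure channels form a related line of work~\cite{RP,HKMU}. In particular, for symmetric BICs and linear kernels, the supermartingale property of $\rho^2_{\max}$ can also be deduced from the less-noisy comparison of Roozbehani and Polyanskiy~\cite{RP}.

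Channels polarize to two levels on groups of prime order~\cite{STA}, and may polarize to several levels on other abelian groups~\cite{PB,SP}. Whether $\rho^2_{\max}$ has a role in multilevel polarization is asked in~\cite{GR}. Remark~\ref{rem:qary} shows that it is not a supermartingale on any nonbinary abelian group, which is one reason for extending $\I_f$ in a different way.

The tools have the following sources. On the binary alphabet, the average slope measure is the mutual information profile of Land and Huber~\cite{LH}, up to reflection. On other groups, we apply to entropy the construction behind Harder--Narasimhan polygons and principal partitions of submodular functions; see~\cite{Fuj,Ran}. The entropy inequality behind Lemma~\ref{lem:chain} is the fibring inequality for Ruzsa distance~\cite{GGMT}, with one variable uniform on a subgroup. Our contribution is the use of these slopes as polarization functionals, together with the converse results.

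\subsection{Frequently used notation}

All alphabets are finite, and $\log$ is to base $2$. We write $\bar s=1-s$, $s_+=\max(s,0)$ and $s\wedge t=\min(s,t)$. The binary entropy function is $h_2$, and $\delta_s$ is a Dirac measure. The letter $A$ denotes a finite abelian group. For a subgroup $V\le A$, the coset containing $X$ is $X+V$, and $u_V$ is the uniform law on $V$. If $F$ is a function of probability laws, $F(X)$ is its value at the law of $X$. As with entropy, $F(X|Y)$ is its average over the conditional laws of $X$ given $Y=y$.

\section{The slope measure}\label{sec:slope}

\subsection{Slopes and induced functionals}

For a random variable $X$ on $A$ and $t\in\mathbb R$, let
\begin{equation}\label{eq:Lambda}
\Lambda_t(X)=\max_{V\le A}\big\{H(X|X+V)-t\log|V|\big\}.
\end{equation}
This function of $t$ is convex and piecewise linear. It equals $H(X)-t\log|A|$ for $t\le0$ and vanishes for $t\ge1$.

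\begin{definition}[Slope measure]
The slope measure $\nu_X$ is the second derivative of $t\mapsto\Lambda_t(X)$. It is the finitely supported measure on $[0,1]$ for which
\[
\Lambda_t(X)=\int(s-t)_+\,\nu_X(\mathrm ds).
\]
\end{definition}

The measure $\nu_X$ has mass $\log|A|$ and first moment $H(X)$. It is unchanged by translations and group isomorphisms.

A \emph{source} is a pair $W=(X,Y)$ with $X\in A$. A channel is identified with the source obtained from a uniform input.

\begin{definition}[Slope functionals]
For continuous $\varphi:[0,1]\to\mathbb R$, put $\Phi(X)=\int\varphi\,\mathrm d\nu_X$ and
\[
\J_\varphi(W)=\Phi(X|Y).
\]
\end{definition}

Thus $\J_\varphi(W)$ is the integral of $\Phi$ against the Blackwell measure of $W$, that is, against the law of the posterior.

\begin{example}[Groups of prime order]
If $|A|$ is prime, $\nu_X$ is a single atom at $H(X)/\log|A|$. For a BIC, therefore, $\J_\varphi=\I_f$ with $f=\varphi\circ h_2$. Every continuous $f$ with $f(s)=f(\bar s)$ has this form. On symmetric BICs any $f$ may be replaced by $\frac12(f(s)+f(\bar s))$, so all continuous functionals of~\cite{GR} are included.
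\end{example}

\begin{example}[Distance to the nearest subgroup]
Let $N\sim u_V$ be independent of $X$. The entropic Ruzsa distance $H(X-N)-\frac12H(X)-\frac12H(N)$ equals
\[
\tfrac12H(X)-\big(H(X|X+V)-\tfrac12\log|V|\big).
\]
Its minimum over $V$ is $\Phi(X)$ for $\varphi(s)=\frac12(s\wedge\bar s)$.
\end{example}

\subsection{Subgroups and quotients}

A law supported on a coset of $B$ will be regarded, after translation, as a law on $B$.

\begin{lemma}[Slopes zero and one]\label{lem:ends}
Let $B\le A$.
\begin{enumerate}
\item If $X$ is supported on a coset of $B$, its slope measure in $A$ is its slope measure in $B$ plus $\log|A/B|\,\delta_0$.
\item If the law of $X$ is $B$-invariant, then $\nu_X=\nu_{X+B}+\log|B|\,\delta_1$, where $X+B$ is viewed in $A/B$.
\end{enumerate}
\end{lemma}

\begin{proof}
In the first case $H(X|X+V)=H(X|X+(V\cap B))$. For $t\ge0$, the maximum in~\eqref{eq:Lambda} is therefore attained at some $V\le B$. The two measures agree on $(0,1]$, and their masses determine the atom at $0$.

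In the second case, replacing $V$ by $V+B$ increases both $H(X|X+V)$ and $\log|V|$ by $\log|(V+B)/V|$. For $t\le1$ we may thus assume $V\ge B$. Then $H(X|X+V)=\log|B|+H(X+B|X+V)$, so $\Lambda_t(X)=\Lambda_t(X+B)+(1-t)_+\log|B|$.
\end{proof}

\begin{lemma}[Chain inequality]\label{lem:chain}
For $B\le A$ and all $t$,
\begin{equation}\label{eq:chain}
\Lambda_t(X)\le\Lambda_t(X+B)+\Lambda_t(X|X+B).
\end{equation}
For independent variables, $\Lambda_t(X_1,\dots,X_\ell)=\sum_j\Lambda_t(X_j)$, the left side being computed in the product group.
\end{lemma}

\begin{proof}
Fix $V\le A$. The pair $(X+V,X+B)$ carries the same information as $X+(V\cap B)$, and $X+V$ determines $X+V+B$. The chain rule gives
\begin{multline}\label{eq:fibre}
H(X|X+V)\le H(X+B|X+V+B)\\+H(X|X+(V\cap B)).
\end{multline}
Subtract $t$ times the identity
\[
\log|V|=\log|(V+B)/B|+\log|V\cap B|.
\]
The first term on the right becomes a candidate in the maximum defining $\Lambda_t(X+B)$. The second becomes an average of candidates for the conditional laws on the cosets of $B$. Maximizing over $V$ proves~\eqref{eq:chain}.

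For independent variables, \eqref{eq:chain} gives ``$\le$'' by induction. Restricting the maximum to product subgroups gives ``$\ge$''.
\end{proof}

\section{Kernels and the polarization process}\label{sec:kernels}

A \emph{kernel} is a bijection $K=(K_1,\dots,K_\ell)$ of $A^\ell$. Given independent sources $W_j=(X_j,Y_j)$, let $U^\ell=K(X^\ell)$. The transformed sources are
\[
W^{(i)}=\big(U_i,\,(Y^\ell,U^{i-1})\big),\qquad 1\le i\le\ell.
\]
If the $W_j$ are channels, so are the $W^{(i)}$. Ar{\i}kan's kernel is $K(x_1,x_2)=(x_1-x_2,x_2)$.

\begin{definition}[Classes of kernels]
A kernel is \emph{additive} if it is an automorphism of $A^\ell$.

It is \emph{sequentially affine} if, for all $i$ and $u^{i-1}$, the fibre $\{x:K_r(x)=u_r\text{ for }r<i\}$ is a coset $x_0+D$ of a subgroup, and $d\mapsto K_i(x_0+d)-K_i(x_0)$ is a homomorphism on $D$.

An \emph{integer kernel} is given by an integer matrix whose determinant is coprime to $|A|$. It is \emph{mixing modulo $p$} if no permutation of its columns makes it lower triangular modulo $p$.
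\end{definition}

Integer kernels and invertible matrices over finite fields are additive, and additive kernels are sequentially affine. Ar{\i}kan's kernel is mixing modulo every prime. For binary matrices, mixing is the polarization condition of~\cite{KSU}, applied to the generator matrix $(K^{-1})^{\mathsf T}$.

\begin{definition}[Polarization process]
Let $W_0=W$. Given $W_n$, apply $K$ to $\ell$ independent copies of it, and let $W_{n+1}$ be one of the $\ell$ transformed sources, chosen uniformly at random.
\end{definition}

The \emph{gap} of a functional $\Psi$ at $(W_1,\dots,W_\ell)$ is
\[
\sum_j\Psi(W_j)-\sum_i\Psi(W^{(i)}).
\]
We call $K$ \emph{$\varphi$-decreasing} if $\J_\varphi$ has nonnegative gap at all independent sources. Affine functions $\varphi$ have gap zero, by the chain rule for entropy.

A \emph{symmetric channel} on $A$ has output $(k,x-N)$. The state $k$ is independent of the input $x$, and the noise $N$ has a law $\pi_k$ depending only on $k$. Its posteriors are translates of the $\pi_k$. For $|A|=2$, these are the symmetric BICs up to equivalence~\cite{LH}.

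\section{Supermartingales and martingales}\label{sec:main}

\begin{theorem}[Concavity criterion]\label{thm:main}
Let $A$ be a finite abelian group, and let $\varphi:[0,1]\to\mathbb R$ be continuous.
\begin{enumerate}
\item If $\varphi$ is concave, every sequentially affine kernel on $A$ is $\varphi$-decreasing. From any initial source, $\J_\varphi(W_n)$ is then a bounded supermartingale, and so converges almost surely.
\item Suppose that $|A|$ is composite and that $K$ is an integer kernel that is mixing modulo some prime divisor of $|A|$. The following are equivalent:
\begin{enumerate}
\item $\varphi$ is concave;
\item $K$ is $\varphi$-decreasing;
\item $\J_\varphi(W_n)$ is a supermartingale for every symmetric initial channel.
\end{enumerate}
Likewise, $\J_\varphi(W_n)$ is a submartingale for every symmetric initial channel if and only if $\varphi$ is convex, and a martingale for every such channel if and only if $\varphi$ is affine.
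\end{enumerate}
\end{theorem}

\subsection{Sufficiency of concavity}

\begin{proof}[Proof of part 1]
Condition on $Y^\ell=y^\ell$, so that $X=(X_1,\dots,X_\ell)$ has a product law. On each fibre $x_0+D$ of $U^{i-1}$, the map $K_i$ induces a homomorphism $D\to A$. It is onto because $K$ is bijective. Applying~\eqref{eq:chain} in $D$, with $B$ the null space of this homomorphism, gives
\[
\Lambda_t(X|U^{i-1})\le\Lambda_t(U_i|U^{i-1})+\Lambda_t(X|U^i).
\]
Sum over $i$, use the product formula of Lemma~\ref{lem:chain}, and average over $y^\ell$. The result is
\[
\sum_j\Lambda_t(X_j|Y_j)\le\sum_i\Lambda_t(U_i|Y^\ell,U^{i-1}).
\]
This is the assertion for $\varphi(s)=-(s-t)_+$. Only finitely many slopes occur on the two sides. On this finite set, any concave $\varphi$ agrees with an affine function plus a nonnegative combination of functions $-(s-t)_+$. The assertion for $\varphi$ follows.
\end{proof}

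\subsection{Necessity of concavity}

The converse uses a law with a single slope $t$, which a subgroup splits into slopes arbitrarily close to $t$.

Let $p,q$ be primes, possibly equal. Let $C$ be an abelian group of order $pq$, and let $B\le C$ have order $q$. For $X$ on $C$ and a subgroup $E$ with $0\ne E\ne C$, define
\[
\mu_E=\frac{\nu_{X+E}+\nu_{X|X+E}}{\log|C|}.
\]
Here $\nu_{X|X+E}$ is the average slope measure of the conditional laws on $E$. Then $\mu_E$ is a probability measure with mean $H(X)/\log|C|$. Since $E$ and $C/E$ have prime order, its atoms are normalized entropies.

\begin{lemma}[Splitting one slope]\label{lem:split}
Let $0\le a<t<b\le1$. There is a law $\pi$ on $C$ such that, for $X\sim\pi$:
\begin{enumerate}
\item $\nu_X=\log|C|\,\delta_t$;
\item $\mu_B$ is supported on $[a,b]$, and $\mu_B\ne\delta_t$;
\item if $p\ne q$ and $B'$ is the subgroup of order $p$, then $\mu_{B'}$ is supported on $[a,b]$.
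\end{enumerate}
\end{lemma}

\begin{proof}
For $s\in[0,1]$, let $\kappa_s$ be the mixture of $\delta_0$ and $u_B$ with entropy $s\log q$. It depends continuously on $s$. Give $X+B$ a law of entropy $t\log p$, and select one of its atoms, of mass $w\in(0,1)$. Choose coset representatives, taking them in $B'$ if $p\ne q$. Relative to these, give $X$ the conditional law $\kappa_{t+\bar w\eta}$ on the selected coset and $\kappa_{t-w\eta}$ on the others. Property 2 holds for small $\eta>0$, and
\[
H(X+B)=t\log p,\qquad H(X|X+B)=t\log q.
\]

For $V\le C$, the group $(V+B)/B$ is trivial or equal to $C/B$, and $V\cap B$ is trivial or equal to $B$. Hence~\eqref{eq:fibre} gives $H(X|X+V)\le t\log|V|$, with equality for $V=0$ and $V=C$. Thus $\Lambda_s(X)=(t-s)_+\log|C|$, which is property 1.

If $p\ne q$ and $\eta=0$, the components of $X$ in $B\oplus B'$ are independent, and both have normalized entropy $t$. Every coset of $B'$ has positive probability. By continuity, all atoms of $\mu_{B'}$ tend to $t$ as $\eta\to0$. This gives property 3.
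\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2]
Part 1 gives (a)$\Rightarrow$(b), and (b)$\Rightarrow$(c) is immediate. Suppose $\varphi$ is not concave. We construct a symmetric channel that violates (c). Subtracting an affine function, assume $\varphi(0)=\varphi(1)=0$. The extra atoms in Lemma~\ref{lem:ends} then contribute nothing to $\Phi$.

\emph{Step 1: the channel.} On some interval $[a,b]$, the difference between $\varphi$ and its chord has a negative minimum. Let $t\in(a,b)$ be the largest minimizer. A probability measure $\mu\ne\delta_t$ on $[a,b]$ with mean $t$ puts mass to the right of $t$, so
\begin{equation}\label{eq:strict}
\int\varphi\,\mathrm d\mu>\varphi(t).
\end{equation}
Let $p$ be a prime divisor of $|A|$ modulo which $K$ is mixing. Choose a prime $q$ such that $pq$ divides $|A|$, and subgroups $B\le C\le A$ of orders $q$ and $pq$. Take $\pi$ from Lemma~\ref{lem:split}. Let $W_\varepsilon$ be the symmetric channel whose noise law is $\pi$ with probability $\varepsilon$ and $u_B$ otherwise.

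Condition on the outputs of $\ell$ copies of $W_\varepsilon$. Translating the inputs only translates $U^\ell$, so the conditional gap depends only on the states. If all noise laws are $u_B$, this gap is zero, because $K$ permutes $B^\ell$. The gap at $(W_\varepsilon,\dots,W_\varepsilon)$ is therefore
\begin{equation}\label{eq:first}
\varepsilon\sum_{j=1}^\ell\Delta_j+O(\varepsilon^2),
\end{equation}
where $\Delta_j$ is the gap for $X_j\sim\pi$ and $X_k\sim u_B$, $k\ne j$.

\emph{Step 2: computing $\Delta_j$.} Fix $j$ and define
\begin{align*}
D_0&=\{x:x_j\in C,\ x_k\in B\text{ for }k\ne j\},\\
D_i&=\{x\in D_0:(Kx)_1=\dots=(Kx)_i=0\},\\
C_i&=\{x_j:x\in D_i\}.
\end{align*}
Then $C=C_0\ge C_1\ge\dots\ge C_\ell=0$. A coset $x+D_i$ in $D_0$ has probability $c_i\,\pi(x_j+C_i)$, where $c_i$ does not depend on $x$. Observing $U^{i-1}$ specifies a coset of $D_{i-1}$, and $x\mapsto(Kx)_i$ embeds $D_{i-1}/D_i$ in $A$.

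Up to translation, the law of $U_i$ given $U^{i-1}$ is thus a law on $D_{i-1}/D_i$ that is constant on the fibres of the surjection $D_{i-1}/D_i\to C_{i-1}/C_i$. Its image is the law of $X_j+C_i$ given $X_j+C_{i-1}$. By Lemma~\ref{lem:ends},
\[
\Delta_j=\Phi(X_j)-\sum_{i=1}^\ell\Phi(X_j+C_i\,|\,X_j+C_{i-1}).
\]
Since $|C|=pq$, the chain $(C_i)$ contains at most one subgroup $E$ other than $0$ and $C$. If it contains none, then $\Delta_j=0$. Otherwise
\begin{equation}\label{eq:Delta}
\Delta_j=\log|C|\Big(\varphi(t)-\int\varphi\,\mathrm d\mu_E\Big).
\end{equation}

\emph{Step 3: identifying the chain.} Let $N_i$ be the set of columns in which at least one of the first $i$ rows of $K$ is nonzero modulo $p$. Let $R_i$ be the span of those rows modulo $q$, and let $e_j$ be the $j$th unit vector. We use three facts.

(i) If $j\in N_i$, then $C_i\le B$. Indeed, for $x\in D_i$ we have $K_{rj}x_j\in B$ for all $r\le i$. One of these coefficients is invertible on $C/B$.

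(ii) If $e_j\notin R_i$, then $C_i\ge B$. Indeed, some $v\in\mathbb F_q^\ell$ is orthogonal to $R_i$ and has $v_j=1$. For each $z\in B$, the vector $(v_kz)_k$ lies in $D_i$.

(iii) If $p=q$ and $j\notin N_i$, then $C_i=C$. Indeed, for $c\in C$ and $r\le i$ we have $K_{rj}c\in pC\le B$. The first $i$ rows remain independent modulo $p$ when column $j$ is deleted. So the equations $\sum_{k\ne j}K_{rk}x_k=-K_{rj}c$, $r\le i$, have a solution with all $x_k\in B$.

If $p=q$, facts (i) and (iii) show that $E$ can only be $B$. If $p\ne q$, the only possibilities are $B$ and $B'$. In both cases $\mu_E$ is supported on $[a,b]$ and has mean $t$. By~\eqref{eq:strict} and~\eqref{eq:Delta}, $\Delta_j\le0$ for every $j$.

Since $K$ is invertible modulo $p$, we have $|N_i|\ge i$. Equality for all $i$ would make $K$ lower triangular modulo $p$ after a column permutation. Hence $|N_i|>i$ for some $i$. The space $R_i$ contains at most $i$ unit vectors, so some $j\in N_i$ has $e_j\notin R_i$. For this $j$, facts (i) and (ii) give $C_i=B$, and thus $\Delta_j<0$.

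It follows that~\eqref{eq:first} is negative for small $\varepsilon>0$, which contradicts (c). The submartingale statement follows by replacing $\varphi$ with $-\varphi$. The two statements together give the one for martingales.
\end{proof}

\begin{remark}[Maximal correlation on larger alphabets]\label{rem:qary}
The usual $\rho^2_{\max}$ is not a supermartingale for Ar{\i}kan's kernel when $|A|=m+1\ge3$. Let $W$ add noise that is uniform on the nonzero elements, so that $\rho^2_{\max}(W)=m^{-2}$. Then $W^{(2)}$ is equivalent to two independent uses of $W$. Its posterior is uniform on $m$ points with probability $1/m$, and on $m-1$ points otherwise. Its $\chi^2$-information is therefore $2/m+1/m^2$. By permutation symmetry, this is the sum of $m$ equal squared singular values. Hence $\rho^2_{\max}(W^{(2)})=2m^{-2}+m^{-3}>2\rho^2_{\max}(W)$.
\end{remark}

\subsection{Uniqueness of the martingale}

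For martingales of Ar{\i}kan's kernel, the restriction to slope functionals can be removed.

\begin{theorem}[Martingales of Ar{\i}kan's kernel]\label{thm:mart}
Let $F$ be a continuous translation-invariant function of probability laws on a finite abelian group $A$. Under Ar{\i}kan's kernel, $F(X|Y)$ generates a martingale from every symmetric channel if and only if $F=c_0+c_1H$ for some constants $c_0,c_1$.
\end{theorem}

\begin{proof}
Sufficiency is the chain rule. For necessity, take independent $X_1\sim\pi$ and $X_2\sim\sigma$, and let
\[
\Gamma(\pi,\sigma)=F(\pi)+F(\sigma)-F(X_1-X_2)-F(X_2|X_1-X_2).
\]
Channels with one or two noise laws show that $\Gamma(\pi,\sigma)+\Gamma(\sigma,\pi)=0$. The choice $\sigma=\delta_0$ gives $F(X)=F(-X)$. Hence $\Gamma$ is symmetric, and so it vanishes. The choice $\sigma=u_B$ now gives, for $X\sim\pi$,
\begin{equation}\label{eq:Fchain}
F(X)=F(\pi*u_B)-F(u_B)+F(X|X+B).
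\end{equation}

Fix a series $0=B_0<\dots<B_k=A$ with quotients of prime order. For a law $\rho$ on $B_i/B_{i-1}$, let $\tilde\rho$ be its $B_{i-1}$-invariant lift, and put $F_i(\rho)=F(\tilde\rho)-F(u_{B_{i-1}})$. Lifting commutes with the transform, so $F_i$ generates a bounded martingale.

On a group of prime order $p$, the capacity $I(W_n)$ converges almost surely to $0$ or $\log p$~\cite{STA}. For the channel with noise law $\rho$, the limit is $0$ with probability $H(\rho)/\log p$. Since $F_i$ is continuous and vanishes on point masses, bounded convergence gives $F_i=\gamma_iH$ for a constant $\gamma_i$. Iterating~\eqref{eq:Fchain} yields
\[
F(X)=F(\delta_0)+\sum_{i=1}^k\gamma_iH(X+B_{i-1}|X+B_i).
\]

It remains to show that $\gamma_i=\gamma_{i+1}$. On $B_{i-1}$-invariant laws supported on $B_{i+1}$, the function $F$ is a constant plus $\gamma_iH(X)+(\gamma_{i+1}-\gamma_i)H(X+B_i)$. For two such laws, with $U=X_1-X_2$,
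\[
0=\Gamma=(\gamma_{i+1}-\gamma_i)\,I(X_2+B_i;U\,|\,U+B_i).
\]
Choose $g\in B_{i+1}\setminus B_i$ and $z\in B_i\setminus B_{i-1}$. Let $X_1$ be uniform on $\{0,g+z\}+B_{i-1}$, and let $X_2$ be uniform on $\{0,g\}+B_{i-1}$. Given $U\in B_i$, the coset $X_2+B_i$ takes two values, and $U$ determines which. The mutual information is positive, so $\gamma_i=\gamma_{i+1}$.
\end{proof}

\section{Binary-input channels}\label{sec:binary}

\subsection{The exact criterion for linear kernels}

For a binary linear kernel, let $\gap_f(p_1,\dots,p_\ell)$ be the gap of $\I_f$ at $(\BSC(p_1),\dots,\BSC(p_\ell))$, where $p_j\in[0,\frac12]$. For Ar{\i}kan's kernel and symmetric BICs, part 1 below is~\cite[Theorem~6]{GR}, whose averaging argument we reuse.

\begin{theorem}[Reduction to BSCs]\label{thm:binary}
Let $K$ be an invertible binary matrix other than a permutation matrix, and let $f$ be continuous.
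\begin{enumerate}
\item The gap of $\I_f$ is nonnegative at all $\ell$-tuples of BICs if and only if $f(s)-f(\bar s)$ is affine and $\gap_f\ge0$.
\item $\I_f(W_n)$ is a supermartingale for every initial BIC if and only if $f(s)-f(\bar s)$ is affine and
\begin{equation}\label{eq:copos}
\int\gap_f\,\mathrm d\mu^{\otimes\ell}\ge0
\end{equation}
for all finitely supported probability measures $\mu$ on $[0,\frac12]$.
\end{enumerate}
For symmetric BICs, both statements hold with the condition on $f(s)-f(\bar s)$ deleted.
\end{theorem}

\begin{proof}
Split $f=f_e+f_o$ into parts that are even and odd about $\frac12$. Given the outputs, the input law is a translate of a product of Bernoulli laws with parameters $S_j\wedge\bar S_j$. The gap of $\I_{f_e}$ is therefore
\[
\E\,\gap_{f_e}(S_1\wedge\bar S_1,\dots,S_\ell\wedge\bar S_\ell).
\]
Every finitely supported law of $S\wedge\bar S$ arises from a symmetric BIC.

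If all $W_j$ are symmetric, translation of the input by $K^{-1}e_i$ shows that $W^{(i)}$ has a symmetric Blackwell measure. Then $f_o$ contributes nothing, and in particular $\gap_f=\gap_{f_e}$. An affine $f_o$ contributes nothing on any BIC, since $\E S=\frac12$. It remains to show that the supermartingale property for all BICs forces $f_o$ to be affine.

Let $W_\varepsilon$ be a given BIC $V$ with probability $\varepsilon$ and a useless channel otherwise, the choice being revealed. Suppose only copy $j$ uses $V$. Write $X_j$ as a sum of variables $U_r$, and let $U_i$ be the last of them. All transformed channels other than $W^{(i)}$ are useless. The channel $W^{(i)}$ is equivalent to $V$ if the sum has one term. Otherwise it is $V$ with its input flipped by a known uniform bit.

The gap at $(W_\varepsilon,\dots,W_\varepsilon)$ is thus $\varepsilon m\,\I_{f_o}(V)+O(\varepsilon^2)$, where $m\ge1$ counts the rows of $K^{-1}$ of weight at least two. Exchanging the inputs of $V$ reverses the sign of the first term, so $\I_{f_o}(V)=0$ for all $V$. Take the channel whose Blackwell measure is supported on $\{s,1\}$, with $s<\frac12$. This gives $f_o(s)=(2s-1)f_o(1)$, as required.
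\end{proof}

The pointwise condition $\gap_f\ge0$ is described in the abstract of~\cite{GR} as necessary and sufficient for the process. It is exact for pairs of channels. The process combines only identical channels, however, and~\eqref{eq:copos} is strictly weaker.

\begin{example}[A supermartingale with a negative gap]\label{ex:sep}
Let $w=2^{-11}$ and $f(s)=g(|2s-1|)$, where
\[
g(x)=x-2\big(w-|x-\tfrac12|\big)_+.
\]
Under Ar{\i}kan's kernel, $\I_f(W_n)$ is a supermartingale for every initial BIC, although $\gap_f(\frac14,\frac12-w)=-w$. The proof is in Appendix~\ref{app:ex}. By part 1 of Theorem~\ref{thm:main}, this $f$ is not a concave function of $h_2$. The hypothesis of composite order therefore cannot be dropped from part 2.
\end{example}

\subsection{Arbitrary bijective kernels}

Both $\rho^2_{\max}$ and $Z$ have the form $\J_\varphi$ with strictly concave $\varphi$ (Appendix~\ref{app:table}). The next theorem thus determines all binary kernels to which~\cite[Theorem~7]{GR} extends.

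\begin{theorem}[Characterization of kernels]\label{thm:kernels}
Let $K$ be a bijection of $\{0,1\}^\ell$, and let $\varphi$ be continuous and strictly concave. The following are equivalent:
\begin{enumerate}
\item $K$ is sequentially affine;
\item $\J_\varphi(W_n)$ is a supermartingale for every initial BIC;
\item $\J_\varphi$ has nonnegative gap at $\ell$ copies of the erasure channel $\BEC(1/2)$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main}, only 3$\Rightarrow$1 needs proof. Normalize $\varphi(0)=\varphi(1)=0$, so that $\varphi>0$ on $(0,1)$ and $\J_\varphi(\BEC(1/2))=0$. Statement 3 forces every posterior of every $W^{(i)}$ to be deterministic or uniform. Hence $K_i$ is constant or balanced on each nonempty set obtained from a fibre of $(K_1,\dots,K_{i-1})$ by fixing some input coordinates.

Assume inductively that this fibre is an affine subspace of dimension $d$. Choose $d$ input coordinates that parametrize it, and view $K_i$ as a Boolean function of them. If $d=1$, this function is affine. Otherwise it has an even number of ones on every two-dimensional face. All its mixed second differences then vanish, so its multilinear polynomial over $\mathbb F_2$ has degree at most one. Thus $K_i$ is affine on the fibre, and the next fibres are affine subspaces.
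\end{proof}

\subsection{Families of functionals}

\begin{corollary}[Exact parameter ranges]\label{cor:table}
Fix a mixing binary linear kernel. In the middle column of Table~\ref{tab}, the process is a supermartingale for every symmetric initial BIC. In the right column, neither the supermartingale nor the submartingale property holds for all symmetric initial BICs.
\end{corollary}

\begin{proof}
See Appendix~\ref{app:table}.
\end{proof}

The case of $M_2$ under Ar{\i}kan's kernel was checked numerically in~\cite{GR}.

\begin{table*}[t]
\centering
\caption{Functionals of symmetric BICs under a mixing binary linear kernel}\label{tab}
\begin{tabular}{lll}
\toprule
Functional and its function $f(s)$ & Supermartingale & Neither\\
\midrule
Bias moments: $|2s-1|^r$, $r>0$ ($\rho^2_{\max}$ for $r=2$) & $r\le2$ & $r>2$\\
Hellinger affinity: $2s^\alpha\bar s^{1-\alpha}$, $0<\alpha<1$ ($Z$ for $\alpha=\frac12$) & all $\alpha$ & none\\
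Power sums: $s^\alpha+\bar s^\alpha$, $\alpha>0$ & $\alpha\le4$ & $\alpha>4$\\
Information moments $M_r$: $s(1+\log s)^r+\bar s(1+\log\bar s)^r$, $r=1,2,\dots$ & $r\le2$ & $r\ge3$\\
Bayesian gain: $\lambda\wedge\bar\lambda-(2\bar\lambda s)\wedge(2\lambda\bar s)$, $0<\lambda<1$ & $\lambda=\frac12$ & $\lambda\ne\frac12$\\
\bottomrule
\end{tabular}
\end{table*}

\section{Conclusion}

Every additive kernel increases the average slope measure in the convex order. On groups of composite order, for mixing integer kernels, this fact accounts for all supermartingales of the form $\J_\varphi$. Two questions remain. On groups of prime order, we have no explicit description of the $\varphi$ that work for all linear kernels. On nonbinary groups, we have not classified the supermartingales that depend on more than the slope measure of the posterior.

\appendices

\section{Proof for Example~\ref{ex:sep}}\label{app:ex}

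Put $x=1-2p_1$ and $y=1-2p_2$. For $f(s)=g(|2s-1|)$, the gap formula of~\cite[Corollary~4]{GR} reads
\begin{multline*}
G_g(x,y)=g(x)+g(y)-g(xy)\\
-\tfrac{1+xy}2\,g\Big(\tfrac{x+y}{1+xy}\Big)-\tfrac{1-xy}2\,g\Big(\tfrac{|x-y|}{1-xy}\Big),
\end{multline*}
where the last term is zero if $x=y=1$. For the identity function this equals $x\wedge y-xy$. With $\psi(x)=(1-|x-\frac12|/w)_+$, our example has
\[
G_g(x,y)=x\wedge y-xy-2w\,G_\psi(x,y).
\]
For $y\le x$, the last two arguments in the gap formula differ from $x$ by $y(1-x^2)/(1\pm xy)$. At $(\frac12,2w)$ both differences exceed $w$. Hence $G_\psi=1$ and $G_g=-w$ there.

Let $d(x)=x\wedge\bar x$ and $m(x)=1\wedge(d(x)/w)$. We claim that
\begin{equation}\label{eq:bump}
G_\psi(x,y)\le8\big(d(x)m(y)+m(x)d(y)\big).
\end{equation}
If $\psi(x)=\psi(y)=0$, the left side is nonpositive. Otherwise assume by symmetry that $\psi(x)>0$, so that $d(x)\ge\frac14$. If $d(y)\ge w$, use $G_\psi\le2$. If $y<w$, the last two arguments are within $y$ of $x$, and $G_\psi\le y/w$. If $\bar y<w$, then $G_\psi\le\psi(x)-\psi(xy)\le\bar y/w$. In each case $G_\psi\le2m(y)$, which proves~\eqref{eq:bump}.

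For a probability measure $\mu$ on $[0,1]$, put $T(r)=\mu((r,1])-\int x\,\mathrm d\mu$. Then
\[
Q:=\iint(x\wedge y-xy)\,\mathrm d\mu\,\mathrm d\mu=\int_0^1T(r)^2\,\mathrm dr.
\]
If $v$ is Lipschitz and $v(0)=v(1)=0$, then $\int v\,\mathrm d\mu=\int_0^1v'T\le\|v'\|_2\sqrt Q$. Since $\|d'\|_2=1$ and $\|m'\|_2=\sqrt{2/w}$, inequality~\eqref{eq:bump} gives
\[
\iint G_g\,\mathrm d\mu\,\mathrm d\mu\ge\big(1-32\sqrt{2w}\big)Q=0.
\]
Theorem~\ref{thm:binary} completes the proof.

\section{Proof of Corollary~\ref{cor:table}}\label{app:table}

Write the even part of $f$ as $g(x)=\varphi(h_2(s))$, where $x=|2s-1|=\tanh\tau$. The derivative of $h_2$ with respect to $x$ is $-\tau/\ln2$. Hence $\varphi$ is concave if and only if
\[
R(x)=g'(x)/\tau
\]
is nonincreasing on $(0,1)$. It is strictly concave if $R$ is strictly decreasing.

\emph{Supermartingales.} By Theorem~\ref{thm:main}, it suffices to check that $R$ is nonincreasing.

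For the bias moments, $R=rx^{r-2}\cdot(x/\tau)$ is strictly decreasing when $r\le2$. The Bayesian gain has $g(x)=\frac12(x-|1-2\lambda|)_+$, so $\lambda=\frac12$ reduces to $r=1$.

For the Hellinger affinity, $g=\cosh(\gamma\tau)/\cosh\tau$ with $\gamma=|1-2\alpha|<1$. Thus
\[
R=-\frac{(1-\gamma)\sinh((1+\gamma)\tau)+(1+\gamma)\sinh((1-\gamma)\tau)}{2\tau},
\]
which is strictly decreasing.

For $M_1$, the function $R$ is constant. For $M_2$, it equals $(2+\ln(1-x^2))/(\ln2)^2$.

For the power sums, put $\beta=\alpha-1$. Then $R$ is a positive multiple of $\sinh(\beta\tau)/(\tau\cosh^\beta\tau)$, which is nonincreasing when $\beta\le0$. For $\beta>0$, its logarithmic derivative in $\tau$ is
\begin{equation}\label{eq:langevin}
\beta\big(L(\beta\tau)-\tanh\tau\big),\qquad L(z)=\coth z-1/z.
\end{equation}
Since $L$ is increasing, it suffices to treat $\beta=3$. In that case $1/R$ is proportional to
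\[
\frac{\tau}{x+x^3/3}=1+\frac{x^4/5+x^6/7+\cdots}{1+x^2/3},
\]
which is increasing.

\emph{Two obstructions.} Suppose $\J_\varphi(W_n)$ is a supermartingale from every symmetric BIC. For a mixing binary kernel and a symmetric BIC, $I(W_n)$ converges almost surely to $0$ or $1$; see~\cite{arikan} and~\cite[Lemma~6]{KSU}. Starting from a BSC of entropy $h$, bounded convergence gives
\begin{equation}\label{eq:chord}
\varphi(h)\ge\bar h\,\varphi(0)+h\,\varphi(1).
\end{equation}

Also, $\varphi$ cannot be strictly convex on an interval $[1-\eta,1]$. To see this, start from $\BSC(p)$ with $p<\frac12$ close to $\frac12$. After one step, all posterior entropies lie in that interval, and their average is $h_2(p)$. They are not all equal, since every $W_n$ would then be equivalent to $\BSC(p)$. Strict convexity would thus contradict the supermartingale property. For submartingales, both obstructions apply to $-\varphi$.

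\emph{The remaining cases.} As $x\to0$, we have $1-h_2\sim x^2/(2\ln2)$. So~\eqref{eq:chord} fails whenever $g(x)=o(x^2)$ and $g(1)>0$. This covers the bias moments with $r>2$ and the Bayesian gain with $\lambda\ne\frac12$. It also covers $M_r$ with $r\ge3$, because $(\ln2)^rg$ is the even part of
\begin{equation}\label{eq:series}
(1+x)\ln^r(1+x)=x^r+(1-r/2)x^{r+1}+\cdots.
\end{equation}
For power sums with $\alpha>4$, expression~\eqref{eq:langevin} equals $\beta(\beta/3-1)\tau+O(\tau^3)$. It is positive for small $\tau$, so $\varphi$ is strictly convex near $1$. This excludes the supermartingale property throughout the right column.

As $x\to1$, we have $1-x=o(h_2)$. So $\varphi$ exceeds its chord near $0$ whenever $g(1)>g(0)$ and $g(x)\ge g(1)-O(1-x)$. This excludes the submartingale property in the right column, except for $M_r$ with odd $r\ge3$. In that case~\eqref{eq:series} shows that $R$ is a power series with leading term $-cx^{r-1}$, $c>0$. Hence $\varphi$ is strictly concave near $1$, and the second obstruction applies.

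\end{document}
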